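# Exact Convergence Factors of the Projection and Contraction Method for Nondegenerate Symmetric Linear Variational Inequalities on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which parameter $\beta$ is best for the projection and contraction method, and whether the self-adaptive rule of Liao and Wang selects it. Let the feasible set be a polyhedron, let the solution be nondegenerate, and let $m$ and $L$ be the extreme eigenvalues of the matrix on the optimal face. For a relaxation factor $1\le\gamma<2$, all but finitely many $\beta<(2-\gamma)/(\gamma m)$, and almost every starting point, the convergence factor is exactly
$$\max\Big\{1-\frac{\gamma\beta m}{1+\beta m},\ \frac{L-m}{L+m}\Big\}.$$
For $\gamma=1.8$ and under explicit spectral conditions, the second value is attained, generically, whenever the rule comes to rest. Large $\beta$ is treated under a weak coupling condition. For large random complementarity problems with random local starting points, these results give the limiting factor for every $\beta$ but one. Its minimum is $2\sqrt2/3$, and the rule attains it if it comes to rest. We do not prove that the rule always comes to rest.

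**Keywords**—Symmetric linear variational inequalities, Projection and contraction method, Convergence factor, Self-adaptive rule.

## 1. INTRODUCTION

Given a polyhedron $\Omega\subset\mathbb R^n$, a symmetric positive semidefinite matrix $H$, and $c\in\mathbb R^n$, we seek $x^*\in\Omega$ with
$$(x-x^*)^T(Hx^*+c)\ge0,\qquad\forall x\in\Omega. \tag{1}$$
The solutions are the zeros of $e(x,\beta)=x-P_\Omega[x-\beta(Hx+c)]$, for any $\beta>0$. Writing $e^k=e(x^k,\beta_k)$, we consider
$$x^{k+1}=x^k-\gamma\alpha_ke^k,\qquad \alpha_k=\frac{\|e^k\|^2}{(e^k)^T(I+\beta_kH)e^k},\qquad 0<\gamma<2. \tag{2}$$
For $\beta_k\equiv\beta$ this is He's projection and contraction (PC) method [1]. If (1) is solvable, it converges to a solution from any starting point, and $\|x^k-x^*\|_{I+\beta H}$ is nonincreasing for every solution $x^*$ (see [1] and [2, Theorem 1]).

Liao and Wang [2] adjust the parameter by monitoring
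$$\sigma_k=\beta_k\|He^k\|/\|e^k\|.$$
Their implementation uses $\gamma=1.8$. Up to an index $k_{\max}$, it doubles the parameter when $\sigma_k\le1/4$ and halves it when $\sigma_k\ge4$. In their experiments, fixed parameters need from 347 to more than 10000 iterations. The adaptive method needs about 250 to 360, almost regardless of the dimension. They caution that the parameter it finds may not be the best one. This raises the question studied here: *what is the convergence factor as a function of $\beta$, and does balancing $\sigma_k$ minimize it?*

Existing results for PC methods give linear convergence [3] and $O(1/k)$ complexity [4]. Such upper bounds cannot identify the best parameter. Exact local factors are known for projected gradient methods with prescribed steps [5], but the step in (2) depends nonlinearly on the iterate.

Steps of that kind have been analyzed for unconstrained problems. Steepest descent ends in a zigzag whose rate depends on the starting point [6,7]. The steps proposed in [8,9] converge to the optimal constant step. The closest work is that of Haycroft, Pronzato, Wynn and Zhigljavsky [10,11], who showed that over-relaxed steepest descent tends to a definite limiting spectral distribution. For $\Omega=\mathbb R^n$ and $\gamma>1$, a shift of the spectrum turns the normalized form of (2) into their iteration. We claim no novelty in that case, and the monotone quantity in Lemma 3 is a shifted form of their design criterion.

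Constraints add a difficulty. The iterates (2) generally never reach the optimal face, the local iteration matrix is not symmetric, and the component normal to the face feeds back into $\alpha_k$. We prove the following.

- Theorem 1 gives the exact factor under two inequalities on $\beta$, neither of which can be dropped. It includes $\gamma=1$, where steepest descent has no analogous property. On an interval of parameters, the method reproduces the optimal constant step of the projected gradient method without knowing it.
- Theorem 2 gives the factor for large $\beta$, up to a small error, when $\gamma=1.8$ and the normal component is weakly coupled to the face.
- Theorem 3 shows, for $\gamma=1.8$ and under explicit spectral conditions, that a balanced parameter yields the optimal constant step.
- Theorem 4 combines these results for large random problems like those tested in [2].

Throughout, $x^*$ is a solution of (1), $N$ is the normal cone of $\Omega$ at $x^*$, and $T=N^\perp$ is the direction space of the smallest face containing $x^*$. We make the following nondegeneracy assumption.

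**ASSUMPTION.** The vector $-(Hx^*+c)$ lies in the relative interior of $N$, $T\ne\{0\}$, and the compression $H_T$ of $H$ to $T$ is positive definite.

Section 2 determines the convergence factor, and Section 3 treats the self-adaptive rule. Section 4 deals with random problems and the numerical results of [2]. Section 5 concludes.

We write $P$ for the orthogonal projector onto $T$ and put $Q=I-P$. The extreme eigenvalues of $H_T$ are $m\le L$, and $\kappa=L/m$. Unmarked norms are Euclidean. A *run* is a sequence (2) whose parameters $\beta_k$ equal a *final parameter* $\beta$ for all large $k$. Every run converges, by the result quoted above.

## 2. THE CONVERGENCE FACTOR

We begin with the local form of the residual.

**LEMMA 1.** *The solution $x^*$ is unique. In a neighborhood of it,*
$$e(x,\beta)=M(x-x^*),\qquad M=Q+\beta PH.$$

PROOF. Put $g=Hx^*+c$. For small $d$, the point $x^*+Pd$ lies in $\Omega$ and has normal cone $N$. Also $-\beta g+Qd\in N$, because $N$ spans $T^\perp$ and $-g$ is in its relative interior. Hence $P_\Omega[x^*-\beta g+d]=x^*+Pd$. Taking $d=(I-\beta H)(x-x^*)$ gives the formula.

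The matrix $M$ is block triangular with diagonal blocks $\beta H_T$ and $I$, so it is invertible. Thus $x^*$ is isolated in the convex solution set. ∎

Put
$$s_k=\frac{\beta_k(e^k)^THe^k}{\|e^k\|^2},\qquad\theta_k=\frac1{\gamma\alpha_k}=\frac{1+s_k}{\gamma}.$$
By Lemma 1, every run satisfies
$$e^{k+1}=(I-M/\theta_k)e^k\qquad\text{for large }k. \tag{3}$$

Suppose that $1$ is not an eigenvalue of $\beta H_T$. Then $M$ is diagonalizable, and its eigenspaces for $\lambda\ne1$ are those of $\beta H_T$. Let $\Pi_\lambda$ be its spectral projectors, with $\Pi_1=0$ if $T=\mathbb R^n$. We call a run *regular* if this supposition holds and $\Pi_\lambda(x^k-x^*)\ne0$ for all $k$ and all eigenvalues $\lambda$ of $M$.

Recursion (3) multiplies $\Pi_\lambda e^k$ by $(\theta_k-\lambda)/\theta_k$. We repeatedly use the following consequence for regular runs: if $|\theta_k-\lambda|\le q|\theta_k-\lambda'|$ for large $k$, with $q<1$, then $\|\Pi_\lambda e^k\|/\|\Pi_{\lambda'}e^k\|$ tends to zero geometrically.

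**LEMMA 2.** *Fix $\gamma\in(0,2)$. There is a finite set $\mathcal E\subset(0,\infty)$ with the following property. If $\mathcal B\subset(0,\infty)\setminus\mathcal E$ is countable, then for almost every $x^0$ all runs with parameters in $\mathcal B$ are regular. If $H$ is positive definite and not a multiple of $I$, one can take for $\mathcal E$ the reciprocals of the eigenvalues of $H_T$.*

PROOF. At each point, $P_\Omega$ agrees with the projection onto the affine hull of one of the finitely many faces. Hence $e(x,\beta)$ agrees with one of the maps
$$e_j(x)=M_jx+q_j,\qquad M_j=I-P_j+\beta P_jH\ne0,$$
where $P_j$ is an orthogonal projector and $q_j$ is affine in $\beta$. Each eigenvalue of $M_j$ is $1$ or $\beta\lambda$, with $\lambda$ an eigenvalue of $P_jHP_j$.

Let $\mathcal E$ consist of the reciprocals of the eigenvalues of $H_T$, together with all $\beta$ for which
$$e_j(x)^T(I+\beta H)e_j(x)=\gamma\theta\|e_j(x)\|^2\qquad\forall x \tag{4}$$
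holds for some $j$ and some eigenvalue $\theta$ of $M_j$. If $H$ is positive definite, $e_j$ is onto, and (4) forces $H$ to be a multiple of $I$. This gives the last assertion.

Suppose that $\mathcal E$ is infinite. Then, for some $j$ and for $\theta=1$ or $\theta=\beta\lambda$, the polynomial identity (4) holds for all $\beta$. Letting $\beta\downarrow0$ shows that $\theta=\gamma=1$. Then $He_j\equiv0$, so $H(I-P_j)+\beta HP_jH=0$ for all $\beta$. This gives $H^2=0$, contrary to the Assumption.

Now fix $\beta\notin\mathcal E$ and put
$$\vartheta_j=\frac{e_j^T(I+\beta H)e_j}{\gamma\|e_j\|^2},\qquad\Psi_j(x)=x-\frac{e_j(x)}{\vartheta_j(x)}.$$
The set $Z_j$ where $e_j=0$ or $\vartheta_j$ is an eigenvalue of $M_j$ is closed and null. If $x\notin Z_j$ and $\Psi_j(x)=x'$, then $t=1/\vartheta_j(x)$ satisfies
$$x=x(t):=(I-tM_j)^{-1}(x'+tq_j),\qquad t\,\vartheta_j(x(t))=1.$$
The rational function $t\,\vartheta_j(x(t))$ tends to $0$ as $t\to0$, since $\vartheta_j$ is bounded. It therefore equals $1$ only finitely often, and $\Psi_j$ is finite-to-one off $Z_j$.

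By the rank theorem, the Jacobian determinant of $\Psi_j$ is a nonzero rational function. So $\Psi_j$ is a local diffeomorphism off a closed null set, and preimages of null sets are null. The starting points of irregular runs lie in countably many iterated preimages of proper affine subspaces. ∎

The next lemma describes a run whose eigencomponent for the eigenvalue $1$ is negligible. Put
$$z^k=e^k-\Pi_1e^k\in T,\qquad\theta^*=\max\Big\{\frac{1+\beta m}{\gamma},\ \frac{\beta(L+m)}2\Big\}.$$

**LEMMA 3.** *Let $1\le\gamma<2$. Suppose that a regular run satisfies $\beta m<1$ and $\sum_k\|\Pi_1e^k\|/\|z^k\|<\infty$, the sum being taken over large $k$. Then $\theta_k\to\theta^*$ and*
$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=r(\beta):=\max\Big\{1-\frac{\gamma\beta m}{1+\beta m},\ \frac{\kappa-1}{\kappa+1}\Big\}. \tag{5}$$

PROOF. Let $B=\beta H_T$ and $y_k=z^k/\|z^k\|$. For large $k$,
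$$(\theta_kI-B)y_k=\nu_ky_{k+1},\qquad\gamma\theta_k=1+y_k^TBy_k+\delta_k,$$
where $\nu_k>0$ and $\sum|\delta_k|<\infty$. Put $\Delta_k=\theta_{k+1}-\theta_k$. Since $B$ is symmetric,
$$\nu_k\,y_k^Ty_{k+1}=1-(\gamma-1)\theta_k+\delta_k,\qquad\nu_{k+1}\,y_k^Ty_{k+2}=\nu_k+\Delta_k\,y_k^Ty_{k+1}.$$
It follows that
$$D_k:=\|\nu_{k+1}y_{k+2}-\nu_ky_k\|^2=\nu_{k+1}^2-\nu_k^2-2\Delta_k\big(1-(\gamma-1)\theta_k+\delta_k\big).$$
Hence $\Phi_k=\nu_k^2+(\gamma-1)\theta_k^2-2\theta_k$ satisfies
$$\Phi_{k+1}-\Phi_k=D_k+(\gamma-1)\Delta_k^2+2\Delta_k\delta_k. \tag{6}$$

The sequences $\Phi_k$ and $\Delta_k$ are bounded. By (6), $\Phi_k$ converges, $D_k\to0$, and $(\gamma-1)\Delta_k^2\to0$. If $\gamma>1$, this gives $\Delta_k\to0$. If $\gamma=1$, we use $|\nu_{k+1}-\nu_k|\le\sqrt{D_k}$ to get
$$2\Delta_k=\nu_{k+1}^2-\nu_k^2-(\Phi_{k+1}-\Phi_k)\to0.$$

Next,
$$(\theta_{k+1}I-B)(\theta_kI-B)y_k-\nu_k^2y_k=\nu_k(\nu_{k+1}y_{k+2}-\nu_ky_k)\to0.$$
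So every cluster point $(\theta,\nu,y)$ satisfies $(\theta I-B)^2y=\nu^2y$ and $\gamma\theta=1+y^TBy$. Either $y$ is an eigenvector of $B$, with eigenvalue $\gamma\theta-1$, or $\theta$ is the midpoint of two eigenvalues. Thus $\theta_k$ has finitely many cluster points. Since $\Delta_k\to0$, it converges to some $\theta\ge(1+\beta m)/\gamma$.

If $\theta<\beta(L+m)/2$, then $\beta L$ is the unique eigenvalue of $B$ farthest from $\theta$. Regularity gives $y_k^TBy_k\to\beta L$. Then $\theta=(1+\beta L)/\gamma>\beta(m+L)/2$, a contradiction. If $\theta>\beta(L+m)/2$, the same argument gives $\theta=(1+\beta m)/\gamma$. Hence $\theta=\theta^*$.

Finally, $x^k-x^*=B^{-1}z^k+\Pi_1e^k$, and the second term is negligible. The first has orthogonal eigencomponents. The dominant ones are multiplied at each step by factors whose moduli tend to $1-\beta m/\theta^*=r(\beta)$. ∎

Since $QM=Q$, we have $Qe^{k+1}=(1-1/\theta_k)Qe^k$ for large $k$. If $T\ne\mathbb R^n$, the vectors $Qe^k$ of a regular run are therefore nonzero multiples of one unit vector $v\perp T$. Put $W=T+\mathbb Rv$, or $W=T$ if $T=\mathbb R^n$. This subspace is invariant under $M$ and contains $e^k$ for large $k$. Let $m_W$ and $L_W$ be the extreme eigenvalues of the compression $H_W$, so that $0\le m_W\le m\le L\le L_W$.

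**THEOREM 1.** *Let $1\le\gamma<2$. If a regular run satisfies*
$$\beta m<1\qquad\text{and}\qquad\gamma(1+\beta m)<2(1+\beta m_W), \tag{7}$$
*then $\theta_k\to\theta^*$ and (5) holds. In particular, for all but finitely many $\beta<(2-\gamma)/(\gamma m)$, the PC method satisfies (5) for almost every starting point.*

PROOF. For large $k$, the numbers $\theta_k$ lie in the compact interval from $(1+\beta m_W)/\gamma$ to $(1+\beta L_W)/\gamma$. By (7), this interval lies to the right of the midpoint of $\beta m$ and $1$. So $|\theta_k-1|\le q(\theta_k-\beta m)$ for some $q<1$.

Since $\|\Pi_{\beta m}e^k\|\le\|z^k\|$, Lemma 3 applies. The last assertion follows from $m_W\ge0$ and Lemma 2. ∎

**REMARK 1.** Within the range (7), the factor decreases until $\beta$ reaches
$$\beta_*=\frac2{\gamma(L+m)-2m}$$
and is constant afterwards. (We put $\beta_*=\infty$ if the denominator vanishes.) For $\beta\ge\beta_*$, the gradient step along the face, $\gamma\alpha_k\beta$, converges to $2/(L+m)$. This is the optimal constant step of the projected gradient method, and it depends on neither $\beta$ nor $\gamma$.

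**REMARK 2.** The restrictions in Theorem 1 are needed.

(a) Take $\Omega=\mathbb R\times\mathbb R_+$, $H=\operatorname{diag}(m,h)$ and $c=(0,1)^T$. Suppose that $\beta m<1$ and $\gamma(1+\beta m)>2(1+\beta h)$, so that $m_W=h<m$. Near the second axis, $|\theta_k-1|>|\theta_k-\beta m|$. This axis therefore attracts an open set of runs, and for them $\theta_k\to(1+\beta h)/\gamma\ne\theta^*$.

(b) Take $\Omega=\mathbb R\times\mathbb R_+^2$, $H=\operatorname{diag}(m,2m,3m)$, $c=(0,1,1)^T$ and $\beta m>1$. Then $\theta_k\ge(1+\beta m)/\gamma>(1+\beta m)/2$, so the normal component dominates. The factor is $1-\gamma/(1+\beta v^THv)$, which depends on the starting point.

(c) Take $\gamma<1$, $\Omega=\mathbb R^2$ and $H=\operatorname{diag}(m,L)$. The iteration induces a map of $\ln|e_2^k/e_1^k|$. At the fixed point where $\theta_k=\beta(L+m)/2$, its derivative tends to $2\gamma-3<-1$ as $L\to\infty$. So this fixed point is repelling for large $L$.

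By Remark 2(b), a formula for $\beta m>1$ requires a hypothesis on $v$. In this range the normal component need not be negligible, and (6) no longer suffices.

**THEOREM 2.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $\gamma=1.8$, $T\ne\mathbb R^n$, $\kappa\ge30$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a regular run satisfies*
$$\beta m_W\ge1,\qquad v^THv\le0.35L,\qquad L_W\le(1+\varepsilon)L.$$
*Then every cluster point of $\|x^k-x^*\|^{1/k}$ has the form*
$$1-\frac{2(1+\eta)}{1+\beta L}\qquad\text{with }|\eta|\le C\sqrt\varepsilon.$$

PROOF. We work in $W$, with $k$ large and $\varepsilon_0\le10^{-6}$. Put
$$D=\beta L-1\ge29,\qquad K=\frac{\beta H_W-I}D,\qquad R=PK,\qquad p_k=\frac{\theta_k-1}D.$$
Then $0\preceq K\preceq(1+2\varepsilon)I$, $v^TKv\le0.35$, and $M=I+DR$. The matrix $R$ has the simple eigenvalue $0$. Its other eigenvalues lie in $(0,1]$, include $1$, and have orthogonal eigenspaces spanning $T$. By (3), $e^{k+1}$ is a multiple of $(p_kI-R)e^k$. Moreover,
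$$p_k=\pi_0+\frac59\,\frac{(e^k)^TKe^k}{\|e^k\|^2}\in(0,0.56],\qquad\pi_0=\frac1{9D}\le\frac1{261}.$$

*Step 1: the middle of the spectrum disappears.* We have $|p-\lambda|<1-p$ for $p\in[0,0.56]$ and $0.12<\lambda<1$. Hence
$$e^k=u^k+w^k+o(\|u^k\|).$$
Here $u^k$ is the component for the eigenvalue $1$ of $R$, and $w^k$ is the component in the sum $E$ of the eigenspaces for $\lambda\le0.12$.

*Step 2: estimates on $E$.* Write $T=T_1\oplus T_2$, according as the eigenvalue of $R$ is at most $0.12$ or larger. Let $w\in E$. Then $Rw\in T_1$, so $t^TKw=t^TRw=0$ for all $t\in T_2$. Decompose $w=w_1+w_2+\zeta v$ orthogonally, with $w_i\in T_i$. Since $w_2^TKw=0$,
$$w^TKw\le(w-w_2)^TK(w-w_2)\le\big(\sqrt{0.12}\,\|w_1\|+\sqrt{0.35}\,|\zeta|\big)^2\le0.47\|w\|^2.$$
Also $\|Rw\|^2=(Rw)^TKw\le\sqrt{0.12\cdot0.47}\,\|Rw\|\,\|w\|$, so $\|Rw\|\le0.24\|w\|$.

If $Ru=u$, then $u^TKu=\|u\|^2$, $u^TKw=0$, and $Ku=u+(v^TKu)v$. The Cauchy–Schwarz inequality for $(1+2\varepsilon)I-K$ gives $|v^TKu|\le2\sqrt\varepsilon\,\|u\|$. Hence $|u^Tw|\le2\sqrt\varepsilon\,\|u\|\,\|w\|$.

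With $\tau_k=\|u^k\|/\|w^k\|$ and $\varrho_k=(w^k)^TKw^k/\|w^k\|^2\in[0,0.47]$, we obtain
$$p_k=\pi_0+\frac59\,\frac{\tau_k^2+\varrho_k}{\tau_k^2+1}+\delta_k,\qquad|\delta_k|\le2\sqrt\varepsilon\le0.002. \tag{8}$$

*Step 3: the top component persists.* By Step 2,
$$\frac{\tau_{k+1}}{\tau_k}\ge\frac{1-p_k}{p_k+0.24}\ge0.55.$$
If $\tau_k\le0.7$, then (8) gives $p_k\le0.37$, so $\tau_{k+1}\ge1.03\,\tau_k$. Hence eventually $\tau_k\ge0.55\cdot0.7=0.385$. By (8), we then have $p_k\ge0.065$.

*Step 4: reduction to one variable.* We have $|p-\lambda|<p$ for $p\in[0.065,0.56]$ and $0<\lambda\le0.12$. So $w^k$ aligns with the null vector of $R$. Consequently $\varrho_k$ tends to some $\varrho\in[0,0.47]$, and
$$\frac{\tau_{k+1}}{\tau_k}=\frac{1-p_k}{p_k}\,(1+o(1)).$$
This ratio is eventually at most $15$. It is at most $0.93$ when $\tau_k\ge4$, because then $p_k\ge0.52$. Thus eventually $0.385\le\tau_k\le60$.

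*Step 5: contraction.* Put $a=\pi_0+5\varrho/9\in[0,0.27]$ and $b=\pi_0+5/9\in[5/9,0.56]$. Define
$$\omega=\frac{\exp(2\xi)}{1+\exp(2\xi)},\qquad p(\xi)=a(1-\omega)+b\omega,\qquad\phi(\xi)=\xi+\ln\frac{1-p(\xi)}{p(\xi)}.$$
By (8) and Step 4, $\xi_k=\ln\tau_k$ satisfies $\xi_{k+1}=\phi(\xi_k)+O(\sqrt\varepsilon)$, with an absolute implied constant. Now
$$\phi'=1-\frac{2(b-a)\,\omega(1-\omega)}{p(1-p)},\qquad p(1-p)>b(1-a)\,\omega(1-\omega)\ge(b-a)\,\omega(1-\omega).$$
So $|\phi'|<1$. By compactness, $|\phi'|$ is bounded on $[\ln0.385,\ln60]$ by an absolute constant less than $1$. This interval contains the fixed point of $\phi$, at which $p=1/2$.

It follows that $p_k=\frac12+O(\sqrt\varepsilon)$ for large $k$, that is,
$$\theta_k=\tfrac12(1+\beta L)\big(1+O(\sqrt\varepsilon)\big).$$
By Steps 1 and 4, $\|x^k-x^*\|$ is comparable to $\|\Pi_1e^k\|$, which is multiplied by $1-1/\theta_k$ at each step. The assertion follows, after decreasing $\varepsilon_0$ if necessary. ∎

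## 3. THE SELF-ADAPTIVE RULE

Call a run *balanced* if $1/4\le\sigma_k\le4$ for all large $k$. This covers every run in which the rule of [2] stops changing the parameter of its own accord. The parameters generated by the rule lie in the countable set $\beta_02^{\mathbb Z}$. By Lemma 2, its runs are therefore regular for almost every $x^0$, unless $\beta_0$ belongs to a countable set.

**THEOREM 3.** *Let $\gamma=1.8$ and $\kappa\ge30$. Suppose that a regular run satisfies one of the following:*

(i) *it is balanced, and $20\,m\|H\|\le L^2$;*

(ii) *$1/4\le s_k\le4$ for all large $k$.*

*Then $\beta_*\le\beta<1/m$, and*
$$\gamma\alpha_k\beta\to\frac2{L+m},\qquad\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to\frac{\kappa-1}{\kappa+1}.$$

PROOF. Since $0\le s_k\le\sigma_k$, both cases give $s_k\le4$ and $5/9\le\theta_k\le25/9$ for large $k$.

Suppose that $\beta L>50/9$. Then $\beta L$ is the unique eigenvalue of $M$ farthest from each point of $[5/9,25/9]$. So its component dominates and $s_k\to\beta L>4$, a contradiction. Hence $\beta L\le50/9$ and $\beta m\le5/27$.

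We next show that $\theta_k\to\theta^*$ and (5) holds. If $\beta m<1/9$, this is Theorem 1. Otherwise $\beta L\ge30/9$, and we use the inequality
$$|t-9|<(t-5/3)^{7/8}(30-t)^{1/8},\qquad5\le t\le25.$$
Its left side is convex and its right side is concave, so it suffices to check the endpoints. There it reads $4^8<25\,(10/3)^7$ and $16^8<5\,(70/3)^7$, and both are true.

Taking $t=9\theta_k$, we find $q<1$ such that
$$|\theta_k-1|\le q\,(\theta_k-\beta m)^{7/8}(\beta L-\theta_k)^{1/8}.$$
Multiplying these inequalities over $k$ gives
$$\|\Pi_1e^k\|\le C_1q^k\,\|\Pi_{\beta m}e^k\|^{7/8}\,\|\Pi_{\beta L}e^k\|^{1/8}\le C_1q^k\|z^k\|$$
for some constant $C_1$. So Lemma 3 applies.

It remains to exclude $\beta<\beta_*=10/(9L-m)$. In that case $\theta^*=(1+\beta m)/\gamma$, so $s_k\to\beta m<10/269$. This contradicts (ii). Since $\sigma_k^2\le\beta\|H\|s_k$, under (i) we would get
$$\limsup_k\sigma_k^2\le\frac{100\,m\|H\|}{(9L-m)^2}\le\frac5{(9-1/30)^2}<\frac1{16},$$
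which is again a contradiction. ∎

**REMARK 3.** Such runs exist. Let $\kappa\ge30$ and $1.4\le\beta(L+m)\le3$. This interval meets every set $\beta_02^{\mathbb Z}$. For a regular run, Theorem 1 gives
$$s_k\to0.9\,\beta(L+m)-1\in[0.26,1.7].$$
So (ii) holds. The run is also balanced if $\|H\|\le3L$, because $s_k\le\sigma_k\le(\beta\|H\|s_k)^{1/2}$.

**REMARK 4.** The condition on $\|H\|$ in (i) is necessary up to its constant. Take $\Gamma\ge L\ge30m$, $\Omega=\mathbb R^2\times\mathbb R_+$, $c=(0,0,1)^T$, and
$$H=\begin{pmatrix}m&0&\Gamma\\0&L&0\\\Gamma&0&\Gamma^2/m\end{pmatrix}.$$
For $\beta=1/\Gamma<\beta_*$, the residuals of a regular run align with the first axis. Then $\sigma_k\to(1+m^2/\Gamma^2)^{1/2}$, so the run is balanced. Yet $1-r(\beta)$ falls short of $2/(\kappa+1)$ by a factor of order $\sqrt{m\|H\|}/L$.

Testing $s_k$ in place of $\sigma_k$ avoids this loss at no cost, since (ii) simply says $1/5\le\alpha_k\le4/5$.

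## 4. RANDOM TEST PROBLEMS

Let $\Omega=\mathbb R^n_+$ and $H=n^{-1}A^TA$. The entries of the $n\times n$ matrix $A$ are independent and have a fixed symmetric density, with variance $1$ and finite fourth moment. The vector $c$ is independent of $A$ and has a density invariant under sign changes of the coordinates. Put
$$m_0=\tfrac32-\sqrt2,\qquad L_0=\tfrac32+\sqrt2,$$
$$r_0(\beta)=\max\Big\{1-\frac{1.8\,\beta m_0}{1+\beta m_0},\ \ \frac{2\sqrt2}3,\ \ \frac{\beta L_0-1}{\beta L_0+1}\Big\}.$$
The function $r_0$ takes its minimum $2\sqrt2/3$ on the interval $[10/(9L_0-m_0),\,1/m_0]\approx[0.38,\,11.66]$.

A *random local start* is a point $x^*+\rho d$, where $d$ is uniform on the unit sphere and independent of $(A,c)$. The radius $\rho>0$ is so small that the run stays in the neighborhood of Lemma 1. This is possible because $\|x^k-x^*\|_{I+\beta H}$ is nonincreasing.

**THEOREM 4.** *Let $\gamma=1.8$ and $n\to\infty$.*

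(i) *Fix $\beta\ne1/m_0$. For the PC method with a random local start, the lower and upper limits in $k$ of $\|x^k-x^*\|^{1/k}$ converge in probability to $r_0(\beta)$. If $\beta<1/(9m_0)$, then with probability tending to one the factor is the same for almost every starting point.*

(ii) *Fix $\beta_0>0$. With probability tending to one, for almost every starting point, every balanced run of the self-adaptive rule has the factor $(\kappa-1)/(\kappa+1)$. This factor converges in probability to $\min r_0=2\sqrt2/3$.*

We use two standard results. Let $X$ be an $n\times p$ submatrix of $n^{-1/2}A$ with $p/n\to y\in(0,1]$. Then the extreme eigenvalues of $X^TX$ tend to $(1\pm\sqrt y)^2$ [12]. For $y=1/2$, its empirical spectral distribution tends to the law with density $\sqrt{(L_0-\lambda)(\lambda-m_0)}/(\pi\lambda)$ on $[m_0,L_0]$ [13]. The reduction to a fixed face uses the familiar sign invariance argument from the average-case analysis of pivoting methods; see [14].

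PROOF. Almost surely $H$ is positive definite. Fix an index set $F$ with complement $G$. The vectors
$$x_F=-H_{FF}^{-1}c_F,\qquad w_G=c_G+H_{GF}x_F$$
almost surely have no zero entries. They are both positive exactly when $F$ is the support of a strictly complementary solution.

For a diagonal sign matrix $S$, the map $(A,c,d)\mapsto(AS,Sc,Sd)$ preserves the joint law and changes the signs of $(x_F,w_G)$ according to $S$. Exactly one $S$ makes both vectors positive. Take $T=\mathbb R^F$ and $v=d_G/\|d_G\|$. The map leaves unchanged the quantities
$$m,\quad L,\quad m_W,\quad L_W,\quad v^THv,\quad\|H\|.$$
So each $F$ occurs with probability $2^{-n}$, and conditioning on its occurrence does not alter their joint law. In particular, strict complementarity holds almost surely, and we may treat $F$ as deterministic with $|F|/n\to1/2$. By [12],
$$m\to m_0,\qquad L\to L_0,\qquad\|H\|\to4.$$

We have $H_W=[X,g]^T[X,g]$, where $X=n^{-1/2}A_F$ and $g=n^{-1/2}Av$. Given $d$, the vector $g$ is independent of $X$. Its entries are independent and centered, with variance $1/n$ and fourth moment $O(n^{-2})$. Thus $v^THv=\|g\|^2\to1$.

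For fixed $t\notin[m_0,L_0]$, the Schur complement of $X^TX-tI$ in $H_W-tI$ is
$$g^T\big(I-X(X^TX-tI)^{-1}X^T\big)g-t.$$
The matrix in this quadratic form has bounded norm with probability tending to one. The form then has conditional variance $O(1/n)$, so by [13] the Schur complement converges in probability to
$$1-t-\frac1{2\pi}\int_{m_0}^{L_0}\frac{\sqrt{(L_0-\lambda)(\lambda-m_0)}}{\lambda-t}\,d\lambda.$$
This expression tends to $(\sqrt2-1)/2>0$ as $t\uparrow m_0$, and to $-(\sqrt2+1)/2<0$ as $t\downarrow L_0$. So, with probability tending to one, $H_W-tI$ is positive definite for $t$ just below $m_0$ and negative definite for $t$ just above $L_0$. Hence $m_W\to m_0$ and $L_W\to L_0$.

Almost surely no parameter in question is the reciprocal of an eigenvalue of a principal submatrix of $H$. So Lemma 2 gives regularity for almost every starting point. The local iteration is positively homogeneous in $x-x^*$, so a random local start is almost surely regular as well.

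Finally, note that
$$L_0/m_0>30,\qquad1<0.35L_0,\qquad80\,m_0<L_0^2,\qquad\frac{L_0-m_0}{L_0+m_0}=\frac{2\sqrt2}3.$$
For $\beta m_0<1$, condition (7) holds with probability tending to one, and the third term of $r_0$ is inactive. For $\beta m_0>1$, the hypotheses of Theorem 2 hold with probability tending to one for each fixed $\varepsilon$, and the third term is the largest. This proves (i). Part (ii) follows from Theorem 3(i). ∎

We now compare $r_0$ with the iteration counts reported in [2] for $n=200$. The comparison is an illustration and is not part of the proofs. Theorem 4 is asymptotic, and the starting points in [2] are not local.

We assume the customary setting of Harker and Pang [15]: $\Omega=\mathbb R_+^n$, entries of $A$ uniform in $(-5,5)$, and a symmetric $c$. The text of [2] available to us gives $(-500,500)$ for $A$ and does not specify $c$. That interval would shift the predicted curve by a factor of $10^4$ in $\beta$.

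Under our assumption, a parameter $\beta$ in [2] corresponds to $(5000/3)\beta$ above. We predict $C_2/\ln(1/r_0)$ iterations, and fit the single constant $C_2=19.52$ to the first column of Table 1. The last two columns are the adaptive runs with $\beta_0=1$ and $k_{\max}=7$ and $5$, assuming that every test halved the parameter.

**Table 1.** Predicted and reported iteration numbers.

| $\beta$ in [2] | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $10^{-1}$ | $2^{-8}$ | $2^{-6}$ |
|---|---|---|---|---|---|---|---|
| Active term of $r_0$ | first | first | second | third | third | second | third |
| Predicted | 7585 (fitted) | 759 | 331 | 474 | 4740 | 331 | 741 |
| Reported | 7585 | 762 | 347 | 475 | 4108 | 349 | 720 |

For larger $k_{\max}$, the reported count is 357. For $n$ from 100 to 1000, the counts lie between 255 and 359. These figures are consistent with the value 331 given by the dimension-free factor $2\sqrt2/3$.

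## 5. CONCLUDING REMARKS

For nondegenerate polyhedral problems, and within the range (7), the convergence factor of the PC method is constant once $\beta\ge\beta_*$. It then equals the factor of the optimally tuned projected gradient method. Under the conditions of Theorem 3, a balanced parameter attains this value, which explains why a coarse doubling and halving rule can suffice. For the random problems of Section 4, it is asymptotically the smallest value on the limiting curve $r_0$.

We have not shown that the rule always comes to rest when $k_{\max}=\infty$. The factor also remains undetermined for degenerate solutions, for curved feasible sets, for $\gamma<1$, and for parameters not covered by Theorems 1–3.
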